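\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mres}{\mathbin{\llcorner}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Div}{div}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\title{Structure and regularity of optimal geometries\\ in urban planning and branched transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
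\maketitle

\begin{abstract}
Branched transport with a concave cost is equivalent to a generalized urban planning problem, in which a street network and its friction coefficient are optimized without any topological constraint. We study the minimizers for continuous concave costs and compactly supported marginals in $\R^n$ with finite transport cost. The streets whose friction is at most a given value, smaller than the friction outside the network, lie up to a null set in a finite forest whose number of edges is bounded independently of the marginals and the dimension. These edges have finite total curvature for all marginals if and only if the outside friction is finite. For infinite outside friction we obtain finite total curvature if the cost of a small mass $m$ is $O(m^\alpha)$ with $\alpha>1-1/n$ and both marginals have bounded densities, which extends the single-source theorem of Morel and Santambrogio. Finally, for finite outside friction and absolutely continuous marginals, every optimal network carries exactly one optimal mass flux.
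\end{abstract}

\small
\tableofcontents
\normalsize

\section{Introduction}

In \emph{branched transport} \cite{Xia03,MSM03,BCM09} one minimizes over mass fluxes a cost that is concave in the transported mass. In \emph{urban planning} \cite{BB05,BPSS09} one chooses a street network and pays for its maintenance and for the optimal transport in the metric it induces. Extending \cite{BW16}, Lohmann, Schmitzer and Wirth \cite{LSW22a} proved that the two problems coincide once the friction of the streets is allowed to vary (see also \cite{LSW22b}). Their theorem yields an optimal geometry, but only as a countably rectifiable set with a lower semi-continuous friction coefficient. It does not say whether this object resembles a street map. Their article ends with a second question, namely to what extent the optimal geometry and the optimal flux determine each other. We address both questions.

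The regularity theory of branched transport has mostly concerned the cost $m^\alpha$. Under suitable hypotheses minimizers are locally finite graphs away from the marginals \cite{Xia04,BCM09}. Inside the supports, Xia \cite{Xia11} showed that the superlevel sets of the mass are locally covered by finitely many bi-Lipschitz curves. Morel and Santambrogio \cite{MS10} proved that the curvature of the branches is a finite measure when a single point source irrigates the Lebesgue measure on a regular domain, and they gave a counterexample for other measures.

Less is known for urban planning. There the associated cost has affine pieces, so the usual arguments based on strict concavity fail, and part of the flux is diffuse. The closest result we know of is the last chapter of \cite{BPSS09}, where in the plane, for one type of street and under further assumptions, optimal networks are covered by finitely many Lipschitz curves; see also \cite{PS06}. The theory is more developed for the average distance problem, in which the network is connected by assumption and travel on it is free. For that problem one has finite tree structure in many cases \cite{BS03,OKK25} and curvature bounds \cite{LS13}.

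Our starting point is a feature of the geometry formulation. For a fixed optimal network the optimal fluxes form a compact \emph{convex} set, and each of them solves the non-convex branched transport problem. We may therefore study the network through an extreme point of this set. On finite graphs, extreme flows are well known to be forests \cite{Zan68}. We derive a quantitative continuum version by integrating an Euler characteristic over the particle paths. It bounds the number of components, which is the new difficulty in the absence of a connectedness constraint, as well as the mass that enters and leaves the streets. This mass in turn controls the curvature. To show that the convex set is a single point, we deform the geometry and find that all its elements exert the same forces, whereas rerouting mass around a loop would change them.

We next recall the two models and state our results. Section~\ref{sec:forest} treats the topology of optimal networks, Section~\ref{sec:curv} their curvature, and Section~\ref{sec:unique} the uniqueness of the flux.

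\subsection{Generalized branched transport}

Let $n\ge2$ and let $\mu_+,\mu_-$ be probability measures on a compact cube $\C\subset\R^n$.

\begin{defin}[Transportation cost]
In this article a \textbf{transportation cost} is a continuous, concave and non-decreasing function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$ and $\tau\not\equiv0$. We write $\tau'$ for its right derivative and set $a=\tau'(0)\in(0,\infty]$.
\end{defin}

Unlike \cite{LSW22a} we thus exclude costs of Steiner type, which jump at $0$.

\begin{defin}[Mass flux and branched transport cost]
A \textbf{mass flux} is a compactly supported $\R^n$-valued Radon measure $\F$ whose divergence is a Radon measure. It is \textbf{admissible} if it is supported in $\C$ and $\Div\F=\mu_+-\mu_-$. By \cite[Thm.\,3.1]{Sil08} we can write $\F=\xi\Ha+\F^\perp$, where $\xi$ vanishes outside a countably $1$-rectifiable set and is tangent to it, and $\F^\perp$ vanishes on sets of finite $\Ha$-measure. The \textbf{branched transport cost} is
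\[
\J[\F]=\int\tau(|\xi|)\dd\Ha+a|\F^\perp|(\R^n).
\]
An \textbf{optimal flux} is an admissible flux that minimizes $\J$.
\end{defin}

This agrees with the definition by relaxation \cite[Prop.\,2.32]{BW18}. The cost $\J$ is countably subadditive, and it does not increase under push-forward by $1$-Lipschitz maps. In particular, its infimum does not depend on the cube, so competitors may leave $\C$. \emph{We assume throughout that this infimum is finite.}

A \emph{subcycle} of $\F$ is a divergence-free $\G$ with $|\F|=|\G|+|\F-\G|$, and $\F$ is \emph{acyclic} if its only subcycle is $0$. An \emph{arc} is an injective Lipschitz path $\gamma$, which we often identify with its image. Its flux is given by $\langle\varphi,\F_\gamma\rangle=\int\varphi(\gamma)\cdot\dot\gamma\dd s$.

\begin{thm}[Path decomposition, {\cite[Thm.\,C]{Smi94}, \cite{PS12}}]\label{thm:smirnov}
Every mass flux becomes acyclic after subtracting a suitable subcycle. For every acyclic mass flux $\F$ there is a finite Borel measure $\eta$ on arcs $\gamma:[0,1]\to\R^n$ such that
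\[
\F=\int\F_\gamma\dd\eta(\gamma),\qquad|\F|=\int\Ha\mres\gamma\dd\eta(\gamma),
\]
and such that $\gamma(0)$ and $\gamma(1)$ are distributed as the positive and the negative part of $\Div\F$.
\end{thm}

\begin{defin}[Mass function]
For an acyclic admissible flux we fix such an $\eta$. The \textbf{mass function} and its superlevel sets are
\[
m(x)=\eta(\{\gamma\mid x\in\gamma\}),\qquad M_r=\{m\ge r\}\quad\text{for }r\in(0,\infty].
\]
We write $k(r)$ for the number of connected components of $M_r$.
\end{defin}

\subsection{Generalized urban planning}

\begin{defin}[Street network and urban planning cost]
A \textbf{street network} $(S,b)$ consists of a countably $1$-rectifiable Borel set $S\subset\C$ and a lower semi-continuous \textbf{friction coefficient} $b:S\to[0,\infty)$ with $b\le a$. We put $b=a$ outside $S$, and $S_\lambda=\{b\le\lambda\}$ for $\lambda\in[0,a)$. The \textbf{urban metric} $d(x,y)$ is the infimum of $\int_\gamma b\dd\Ha$ over Lipschitz paths from $x$ to $y$, and $W_d$ is the associated Wasserstein-$1$-distance. With the maintenance cost $\varepsilon(b)=\sup_{m\ge0}(\tau(m)-bm)$, the \textbf{urban planning cost} is
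\[
\U[S,b]=W_d(\mu_+,\mu_-)+\int_S\varepsilon(b)\dd\Ha.
\]
Its minimizers are called \textbf{optimal networks}.
\end{defin}

\begin{thm}[Equivalence of the models, {\cite[Thm.\,1.3.2, Cor.\,2.4.5, Thm.\,1.3.4 and its proof]{LSW22a}}]\label{thm:LSW}
\leavevmode
\begin{enumerate}
\item[(a)] Both problems have minimizers, and $\min\J=\min\U$.
\item[(b)] If $\int_S\varepsilon(b)\dd\Ha<\infty$, then $\Ha(S_\lambda)<\infty$ for $\lambda<a$, and $W_d(\mu_+,\mu_-)$ is the minimum of $\int b\dd|\F|$ over all admissible $\F$.
\item[(c)] For every acyclic optimal flux there is an optimal network with $b=\tau'(|\xi|)$ $\Ha$-almost everywhere.
\end{enumerate}
\end{thm}

We denote the set of minimizers in (b) by $\K(S,b)$.

The \emph{original urban planning problem} has parameters $0\le\bar b<\bar a<\infty$ and $\bar c>0$. One minimizes $W_d(\mu_+,\mu_-)+\bar c\,\Ha(\Sigma)$ over sets $\Sigma$, with friction $\bar b$ on $\Sigma$ and $\bar a$ elsewhere. It corresponds to $\tau(m)=\min(\bar am,\bar bm+\bar c)$. Since $\tau'$ only takes the values $\bar a$ and $\bar b$, part (c) shows that $(\Sigma,\bar b)$ is an optimal network for every minimizer $\Sigma$.

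\subsection{Summary of results}

We prove
\begin{itemize}
\item a description of optimal networks by finite forests (Theorem~\ref{thm:forest}),
\item curvature bounds for their edges (Theorems~\ref{thm:curv} and~\ref{thm:curvinf}), and
\item conditions under which the network determines the flux (Theorem~\ref{thm:unique}).
\end{itemize}

\begin{defin}[Finite forest and total curvature]
A \textbf{loop} is an injective Lipschitz image of the circle. A \textbf{finite forest} is a union of finitely many arcs and points that contains no loop. The \textbf{total curvature} of an arc with unit speed parameterization $g:[0,\ell]\to\R^n$ is the variation $|D\dot g|((0,\ell))$.
\end{defin}

In a set without loops two arcs intersect in a connected set. Hence a finite forest is a finite topological graph without cycles. Its \emph{edges} are the maximal arcs with no branch point in their interior. If they have finite total curvature, then they have one-sided tangents everywhere, and the forest has a unique tangent cone at each point.

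For $\lambda\in[0,a)$ let
\[
t_\lambda=\inf\{m\ge0\mid\tau'(m)\le\lambda\}\in(0,\infty]
\]
be the least mass that justifies a street of friction $\lambda$.

\begin{thm}[Forest structure]\label{thm:forest}
Let $(S,b)$ be an optimal network. Then $\K(S,b)$ has extreme points. Each of them is an acyclic optimal flux with the following properties.
\begin{enumerate}
\item[(a)] $\Ha(S_\lambda\setminus M_{t_\lambda})=0$ for all $\lambda\in[0,a)$.
\item[(b)] No $M_r$ contains a loop, and
\[
\int_0^1k(r)\dd r\le1.
\]
\item[(c)] If $k(r)<\infty$, then $M_r$ is a finite forest with at most $4/r+4k(r)$ edges.
\end{enumerate}
In particular, for each $t\in(0,1]$ there is an $r\in(t/2,t)$ with $k(r)\le2/t$, and then $M_r\supset M_t$ is a finite forest with at most $16/t$ edges.
\end{thm}

The inequality in (b) is an equality for two distinct Dirac masses. The set $S_\lambda$ itself may have infinitely many components (Example~\ref{ex:line}).

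\begin{thm}[Curvature for arbitrary marginals]\label{thm:curv}
\leavevmode
\begin{enumerate}
\item[(a)] Let $a<\infty$. In Theorem~\ref{thm:forest} every arc in $M_r$ has total curvature at most $2a/\tau(r)$. If $r\in(t/2,t)$ and $k(r)\le2/t$, the total curvatures of all edges of $M_r$ add up to at most $12a/\tau(t)$.
\item[(b)] For every $\tau$ with $a=\infty$ there are marginals and an optimal network $(S,b)$ with bounded $b|_S$ such that $S$ is an arc without tangent at one of its end points.
\end{enumerate}
\end{thm}

For $a=\infty$ an assumption on the marginals is therefore needed. An upper density bound turns out to suffice.

\begin{thm}[Curvature for infinite outside friction]\label{thm:curvinf}
Let $a=\infty$. Assume that there are $C>0$, $\alpha\in(1-1/n,1)$ and $q>1/\alpha$ with
\[
\tau(m)\le Cm^\alpha\quad\text{for }m\le1\qquad\text{and}\qquad\mu_\pm(B_\rho(x))\le C\rho^q\quad\text{for all balls.}
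\]
Then in Theorem~\ref{thm:forest} every arc in any $M_r$ has finite total curvature.
\end{thm}

Marginals with bounded densities satisfy the assumption with $q=n$. In contrast to \cite{MS10}, the source need not be a point, and neither lower density bounds nor regular supports are required.

\begin{thm}[The network determines the flux]\label{thm:unique}
Assume that either
\begin{enumerate}
\item[(i)] $a<\infty$ and $\mu_+,\mu_-$ are absolutely continuous, or
\item[(ii)] $a=\infty$ and $\tau$ is strictly concave near $0$.
\end{enumerate}
Then $\K(S,b)$ consists of a single flux for every optimal network $(S,b)$, and every optimal flux arises in this way. If in addition $\tau$ is differentiable on $(0,\infty)$, this is a bijection between optimal networks and optimal fluxes, where networks are identified if their extended friction coefficients agree $\Ha$-almost everywhere.
\end{thm}

Case (i) is the substantial one. In \cite[Sect.\,3.2]{LSW22a} it is shown that an affine piece of $\tau$, that is, a kink of $\varepsilon$, can lead to several optimal fluxes on the same optimal network. Those examples have $a<\infty$ and atomic marginals, and by (i) they have no absolutely continuous counterpart. Case (ii) implies that for $\tau(m)=m^\alpha$ with $0<\alpha<1$ every optimal flux is one of the extreme points in Theorem~\ref{thm:forest}. We do not claim that the optimal network is unique; see \cite{CMS22} for that question.

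For the original model our results take the following explicit form. The last statement bounds the number of segments needed in the outer problem of a bilevel discretization.

\begin{corr}[Original urban planning problem]\label{cor:orig}
Let $\bar m=\bar c/(\bar a-\bar b)\le1$. For all $n$ and $\mu_\pm$, every minimizer $\Sigma$ lies up to an $\Ha$-null set in a finite forest with at most $2/\bar m$ components and $16/\bar m$ edges, whose total curvatures add up to at most $12/\bar m$. For every $\delta\in(0,1]$ some subset of a union of at most $42/(\bar m\sqrt\delta)$ line segments has cost at most $(1+\delta)\min\U$.
\end{corr}

In general neither the regularity class nor the order $1/\bar m$ of the curvature bound can be improved (Example~\ref{ex:convex}).

\subsection{Notation and conventions}

\begin{itemize}
\item $B_\rho(x)$ is the \emph{closed} ball, $[x,y]$ is the oriented segment, and $\infty\cdot0=0$.
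\item The flux $\F_\gamma$ is also used for oriented loops and for constant paths. We have $\Div\F_\gamma=\delta_{\gamma(0)}-\delta_{\gamma(1)}$.
\item ``Almost every path'' refers to $\eta$. The first and last visits of a path to a compact set are Borel functions of the path, and we use this without comment.
\item A \emph{continuum} is a nonempty compact connected set. In a continuum of finite $\Ha$-measure any two points are joined by an arc \cite[Lem.\,3.12]{Fal86}.
\item In examples we allow marginals of equal total mass less than $1$. Adding the same Dirac mass to both restores the normalization.
\end{itemize}

\section{Optimal networks as subsets of finite forests}\label{sec:forest}

This section contains the proof of Theorem~\ref{thm:forest}. In Section~\ref{sub:K} we show that $\K(S,b)$ has extreme points and that these have a rigidity property. In Section~\ref{sub:rigid} we deduce from rigidity that a path never returns to a connected part of $M_r$ after leaving it. Section~\ref{sub:count} then counts components and edges. We begin with elementary facts on the mass function.

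\begin{lem}[Properties of the mass function]\label{lem:mass}
Let $\F$ be acyclic and admissible. Put $v=\mathrm d\F/\mathrm d|\F|$ and $R=\{m>0\}$.
\begin{enumerate}
\item[(a)] We have $m\le1$, and each $M_r$ is compact with $\Ha(M_r)<\infty$.
\item[(b)] $|\F|(E)=\int_Em\dd\Ha$ for all Borel sets $E$ of $\sigma$-finite $\Ha$-measure. Thus $|\xi|=m$ $\Ha$-almost everywhere and $\F^\perp=\F\mres(\C\setminus R)$.
\item[(c)] $\F_\gamma=v\Ha\mres\gamma$ for almost every path. Every arc in $R$ has unit tangent $\pm v$ $\Ha$-almost everywhere.
\end{enumerate}
\end{lem}

\begin{proof}
The total mass of $\eta$ is at most $1$. Since arcs are closed sets, Fatou's lemma shows that $m$ is upper semi-continuous. An arc through $x$ has length at least $\rho$ in $B_\rho(x)$ for small $\rho$. Hence $\liminf_{\rho\to0}|\F|(B_\rho(x))/\rho\ge m(x)$, and \cite[Thm.\,2.56]{AFP00} gives $\Ha(M_r)\le2|\F|(\C)/r$. Part (b) follows from Tonelli's theorem.

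The first claim of (c) follows from $\int\langle v,\F_\gamma\rangle\dd\eta=|\F|(\C)=\int\Ha(\gamma)\dd\eta$. Two arcs have parallel tangents $\Ha$-almost everywhere on their intersection. So the part of a given arc on which $v$ is not tangent is $|\F|$-null. If the arc lies in $R$, this part is $\Ha$-null by (b).
\end{proof}

\subsection{Optimal fluxes on a fixed network}\label{sub:K}

\begin{prop}[Properties of $\K(S,b)$]\label{prop:K}
Let $(S,b)$ be an optimal network and $\K=\K(S,b)$.
\begin{enumerate}
\item[(a)] Every $\F\in\K$ is an optimal flux, and $|\xi(x)|$ maximizes $m\mapsto\tau(m)-b(x)m$ on $[0,\infty)$ for $\Ha$-almost every $x$. In particular, $|\xi|\ge t_\lambda$ $\Ha$-almost everywhere on $S_\lambda$.
\item[(b)] Every $\F\in\K$ is acyclic.
\item[(c)] $\K$ is nonempty, convex and weakly-$*$ compact.
\end{enumerate}
Conversely, every optimal flux belongs to $\K(S,b)$ for some optimal network.
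\end{prop}

\begin{proof}
\underline{(a):} We have $b|\xi|+\varepsilon(b)\ge\tau(|\xi|)$ on $S$ and $a|\xi|\ge\tau(|\xi|)$ outside $S$. Since $|\F^\perp|(S)=0$, Theorem~\ref{thm:LSW} gives
\[
\min\U=\int b\dd|\F|+\int_S\varepsilon(b)\dd\Ha\ge\J[\F]\ge\min\J=\min\U.
\]
Thus both pointwise inequalities are equalities almost everywhere, which is the maximality of $|\xi|$. Maximality implies $\tau'(|\xi|)\le b$, and hence $|\xi|\ge t_\lambda$ on $S_\lambda$.

\underline{(b):} A subcycle of $\F$ has the form $\G=f\F$ with $0\le f\le1$. As $\F-\G$ is admissible, $\int b\dd|\G|=0$. Hence $\G$ is concentrated on $S_0$, and $\F+s\G\in\K$ for all $s\in\R$. By (a), at $\Ha$-almost every point of $S_0$ we have $|1+sf||\xi|\ge t_0>0$ for all rational $s$. This forces $f=0$ there, so $\G=0$.

\underline{(c):} Only compactness needs proof. By (b) and Lemma~\ref{lem:mass}, all $\F\in\K$ satisfy $|\F|\le\Ha$ on Borel sets. For fixed $\lambda\in(0,a)$ this gives the uniform bound $|\F|(\C)\le\Ha(S_\lambda)+W_d(\mu_+,\mu_-)/\lambda$. Let $\F_j\in\K$ converge weakly-$*$ to $\F$. For $\lambda<a$ and compact $K\subset S_\lambda$,
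\[
|\F|(\C\setminus S_\lambda)\le|\F|(\C\setminus K)\le\liminf_j|\F_j|(\C\setminus K)\le\liminf_j|\F_j|(\C\setminus S_\lambda)+\Ha(S_\lambda\setminus K).
\]
The last term can be made arbitrarily small. Since $\int b\dd|\F|=\int_0^a|\F|(\C\setminus S_\lambda)\dd\lambda$, Fatou's lemma yields $\F\in\K$.

\underline{Converse:} Let $\F$ be optimal, and let $\G$ be a subcycle such that $\F'=\F-\G$ is acyclic. Then $\J[\F']\le\J[\F]$, so equality holds. Consequently $\G^\perp=0$, and $\G$ is concentrated on the set where the density $\xi'$ of $\F'$ satisfies $\tau'(|\xi'|)=0$. For the network associated with $\F'$ by Theorem~\ref{thm:LSW}(c) we obtain
\[
\int b\dd|\F|=\int b\dd|\F'|=\J[\F']-\int_S\varepsilon(b)\dd\Ha=W_d(\mu_+,\mu_-).\qedhere
\]
\end{proof}

\begin{defin}[Rigid flux]
A vector measure is \textbf{dominated} by $\F$ if it equals $f\F$ for a bounded real Borel function $f$. An admissible flux $\F$ is \textbf{rigid} if $0$ is the only divergence-free measure dominated by $\F$.
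\end{defin}

\begin{corr}[Extreme points are rigid]\label{cor:rigid}
For an optimal network, $\K(S,b)$ is the closed convex hull of its extreme points, and these are rigid.
\end{corr}

\begin{proof}
The first claim is the Krein--Milman theorem. Let $\F$ be extreme and $\Div(f\F)=0$ with $|f|\le1$. The fluxes $(1\pm f)\F$ are admissible, and the mean of their costs $\int b(1\pm f)\dd|\F|$ is minimal. So both lie in $\K(S,b)$, and $f\F=0$.
\end{proof}

\subsection{Paths of a rigid flux}\label{sub:rigid}

In this and the next subsection $\F$ is rigid, and hence acyclic. We use two kinds of dominated measures. First, if $\hat\gamma$ is a measurably chosen subarc of $\gamma$ and $w$ is a bounded Borel function of the path, then $\int w\F_{\hat\gamma}\dd\eta$ is dominated by $\F$, by Lemma~\ref{lem:mass}(c). The second kind is the following.

\begin{lem}[Transport inside $M_r$]\label{lem:fill}
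Let $K\subset M_r$ be a continuum and $\nu$ a finite signed measure on $K$ with $\nu(K)=0$. Then $\nu$ is the divergence of a measure that is concentrated on $K$ and dominated by $\F$.
\end{lem}

\begin{proof}
If $\nu$ has finite support, we move its positive part to its negative part along finitely many arcs in $K$. By Lemma~\ref{lem:mass}(c) the resulting flux is $fv\Ha\mres K$ with $|f|\le|\nu|(K)$. For general $\nu$ we approximate by finitely supported measures and take a weak-$*$ limit of the functions $f$ in $L^\infty(\Ha\mres K)$. Finally, $v\Ha\mres K=m^{-1}\F\mres K$ with $m\ge r$.
\end{proof}

\begin{prop}[No loops and no detours]\label{prop:detour}
Let $r>0$ and let $K,K'\subset M_r$ be continua.
\begin{enumerate}
\item[(a)] $M_r$ contains no loop.
\item[(b)] For almost every path, $\gamma\cap K$ is connected (possibly empty).
\item[(c)] Let $K\cap K'=\emptyset$, and let $A$ be the set of paths that visit first $K$ and then $K'$. If $\eta(A)>0$, then almost all paths in $A$ pass from $K$ to $K'$ along the same arc. This arc lies in $M_{\eta(A)}$.
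\end{enumerate}
\end{prop}

\begin{proof}
\underline{(a):} The flux of such a loop would be nonzero and divergence-free. It would also be dominated by $\F$, by Lemma~\ref{lem:mass}.

\underline{(b):} For the paths meeting $K$ let $\hat\gamma$ be the part between the first and the last visit. Put
\[
\G=\int\F_{\hat\gamma}\dd\eta=v\int\Ha\mres\hat\gamma\dd\eta.
\]
Its divergence is a measure on $K$ of total mass zero. By rigidity, $\G$ coincides with the measure that Lemma~\ref{lem:fill} provides for this divergence, and so it is concentrated on $K$. Thus $\Ha(\hat\gamma\setminus K)=0$ for almost every path. As $K$ is closed, $\hat\gamma\subset K$.

\underline{(c):} For $\gamma\in A$ let $\hat\gamma$ run from the last point in $K$ to the first point in $K'$. Let $w$ be bounded with $\int_Aw\dd\eta=0$, and put $\G=\int_Aw\F_{\hat\gamma}\dd\eta$. Its divergence is the sum of a measure on $K$ and a measure on $K'$, each of total mass zero. As before, $\G$ is concentrated on $K\cup K'$. But $\hat\gamma$ meets this set only in its end points, so $\G=0$. Since $w$ was arbitrary, $\langle\varphi,\F_{\hat\gamma}\rangle$ is almost everywhere constant on $A$ for each continuous $\varphi$. Using a countable dense set of such $\varphi$, we see that $\F_{\hat\gamma}$ is almost everywhere constant.
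\end{proof}

We call a finite forest \emph{heavy} if it is contained in some $M_r$.

\begin{corr}[Saturation]\label{cor:sat}
Every heavy finite forest is contained in a heavy finite forest $T$ such that $\gamma\cap T$ is connected for almost every path.
\end{corr}

\begin{proof}
Among the heavy finite forests containing the given one choose $T$ with the fewest components. If a positive mass of paths met two components, we could add the arc from Proposition~\ref{prop:detour}(c). By part (a) the result would be a heavy finite forest with fewer components. So almost every path meets at most one component, and part (b) applies.
\end{proof}

\subsection{Number of components and edges}\label{sub:count}

\begin{prop}[Euler characteristic inequality]\label{prop:euler}
We have $\int_0^1k(r)\dd r\le1$.
\end{prop}

\begin{proof}
For a finite set $X\subset R$ let $k_X(r)$ be the number of components of $M_r$ that meet $X$. Take $T\supset X$ from Corollary~\ref{cor:sat}. We subdivide $T$ into a graph $(V,E)$ whose vertex set contains $X$. For $e\in E$ put $m(e)=\eta(\{\gamma\mid e\subset\gamma\})$.

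For almost every path, $\gamma\cap T$ is empty, a point or an arc. Consecutive vertices on it are joined by an edge contained in $\gamma$. Therefore
\[
\#\{x\in V\mid x\in\gamma\}-\#\{e\in E\mid e\subset\gamma\}\le1,
\]
and integration with respect to $\eta$ gives $\sum_{x\in V}m(x)-\sum_{e\in E}m(e)\le1$.

The vertices with $m(x)\ge r$ and the edges with $m(e)\ge r$ form a subgraph that lies in $M_r$ and contains $X\cap M_r$. It has no cycles, so its number of components is the number of vertices minus the number of edges. Hence
\[
\int_0^1k_X(r)\dd r\le\int_0^1\bigl(\#\{x\in V\mid m(x)\ge r\}-\#\{e\in E\mid m(e)\ge r\}\bigr)\dd r=\sum_{x\in V}m(x)-\sum_{e\in E}m(e)\le1.
\]

Now choose a maximizer of $m$ in each closed ball with rational centre and radius that meets $R$. Let $X_j$ consist of the first $j$ of these points. For every $r$ the set $M_r\cap\bigcup_jX_j$ is dense in $M_r$. If finitely many components contain this dense set, they cover $M_r$, because components are closed. Thus $k_{X_j}(r)\nearrow k(r)$, and monotone convergence finishes the proof.
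\end{proof}

The next quantity counts how often the particles enter $M_r$:
\[
\beta(r)=\sum_{K\text{ component of }M_r}\eta(\{\gamma\mid\gamma\cap K\ne\emptyset\}).
\]
We bound the number of end points by showing that each of them absorbs a definite mass, an idea familiar from the average distance problem \cite{BS03,LS13}.

\begin{prop}[Finiteness of $M_r$]\label{prop:finite}
If $k(r)<\infty$, then $M_r$ is a finite forest with at most $4\beta(r)/r$ edges, and
\[
\beta(r)\le1+rk(r).
\]
\end{prop}

\begin{proof}
\underline{Structure:} Let $K$ be a component with more than one point. Any two of its points are joined by exactly one arc in $K$. Call $x\in K$ a tip if it is not an interior point of any arc in $K$. By Proposition~\ref{prop:detour}(b), almost every path contains at most two tips of $K$. As $m\ge r$ at each tip, there are at most $\frac2r\eta(\{\gamma\mid\gamma\cap K\ne\emptyset\})$ tips.

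Fix $o\in K$. The union of an increasing family of arcs in $K$ starting at $o$ has length at most $\Ha(K)$. Its closure is again an arc, since otherwise it would contain a loop. By Zorn's lemma every point of $K$ lies on a maximal arc starting at $o$. The other end point $y$ of such an arc is a tip. Indeed, an arc with $y$ in its interior would intersect it in a connected set, thus only on one side of $y$, and the other side would extend it. So $K$ is a finite union of arcs, and its leaves are the tips. A tree with $l$ leaves has at most $2l$ edges. Summing over $K$ gives the bound on the edges.

\underline{Bound on $\beta$:} Take $T\supset M_r$ from Corollary~\ref{cor:sat}. We construct a finite set $Y\subset T\setminus M_r$ as follows. As long as two components of $M_r$ are joined by an arc in $T\setminus Y$, we add to $Y$ a point of this arc outside $M_r$. Because $T$ has no loops, each step increases the number of components of $T\setminus Y$ that meet $M_r$. The process thus stops with $\#Y\le k(r)$.

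Almost every path stays in $T$ between its visits to $M_r$. If it meets $j$ components of $M_r$, it therefore contains at least $j-1$ points of $Y$. We conclude $\beta(r)\le1+\sum_{y\in Y}m(y)\le1+rk(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
By Corollary~\ref{cor:rigid} extreme points exist and are rigid. Their optimality and (a) follow from Proposition~\ref{prop:K} and Lemma~\ref{lem:mass}(b). Part (b) consists of Propositions~\ref{prop:detour}(a) and~\ref{prop:euler}, and (c) follows from Proposition~\ref{prop:finite}. Finally, $k>2/t$ on all of $(t/2,t)$ would contradict (b).
\end{proof}

\begin{examp}[$S_\lambda$ need not be a finite forest]\label{ex:line}
Let $f\ge0$ be a compactly supported Lipschitz function on the first coordinate axis with total variation at most $2$. The flux $fe_1\Ha$ on the axis is optimal for its own divergence, since the orthogonal projection onto the axis maps every competitor to it. By Theorem~\ref{thm:LSW}(c) the set $\Sigma=\{f\ge\bar m\}$ solves the original urban planning problem. For $\bar m<1$ it can be a Cantor set of positive length.
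\end{examp}

\section{Curvature of optimal streets}\label{sec:curv}

We now prove Theorems~\ref{thm:curv} and~\ref{thm:curvinf} and Corollary~\ref{cor:orig}. Except in the examples and the counterexample, $\F$ is a rigid optimal flux. In Section~\ref{sub:force} we bound the curvature of an arc in $M_r$ by the cost of the mass that enters and leaves it. We estimate this cost in Section~\ref{sub:afin} for $a<\infty$ and in Section~\ref{sub:ainf} for $a=\infty$.

\subsection{Force balance along an arc}\label{sub:force}

Let $T\subset M_r$ be an arc with unit speed parameterization $g:[0,\ell]\to T$. By Proposition~\ref{prop:detour}(b), almost every path that meets $T$ enters it at a point $g(s_{\rm in})$, follows it to a point $g(s_{\rm out})$ and does not return. Integrating over these paths, we define
\[
\nu_T=\int(\delta_{s_{\rm in}}-\delta_{s_{\rm out}})\dd\eta\qquad\text{and}\qquad\theta(s)=\nu_T([0,s]).
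\]
For Lipschitz $\tilde g:[0,\ell]\to\R^n$ let $\G_{\tilde g}$ be given by $\langle\varphi,\G_{\tilde g}\rangle=\int_0^\ell\theta\,\varphi(\tilde g)\cdot\dot{\tilde g}\dd s$. Then $\Div\G_{\tilde g}=\tilde g_\#\nu_T$. Moreover $\G_g=\F\mres T$, so that $|\theta|=m\circ g$ almost everywhere. We can therefore displace the arc by passing to
\begin{equation}\label{eq:competitor}
\tilde\F=\F\mres(\C\setminus T)+\G_{\tilde g}+\int\F_{[g(s),\tilde g(s)]}\dd\nu_T(s),
\end{equation}
which has the same divergence as $\F$. Denoting the non-atomic part of $\nu_T$ by $\nu_T^{\rm c}$, we put
\[
\nu_T^\tau=\sum_s\tau(|\nu_T(\{s\})|)\,\delta_s+a|\nu_T^{\rm c}|.
\]
The following inequality plays the role of the elliptic equation for the branches in \cite{MS10}.

\begin{prop}[Force balance]\label{prop:force}
If $\nu_T^\tau$ is a finite measure, then $p=\tau(m\circ g)\dot g$ satisfies $|Dp|\le\nu_T^\tau$ on $(0,\ell)$. The total curvature of $T$ is at most $\nu_T^\tau((0,\ell))/\tau(r)$.
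\end{prop}

\begin{proof}
Take $\tilde g=g+h\phi$ with $h>0$ and $\phi\in C_c^1((0,\ell);\R^n)$. The area formula and the subadditivity of $\tau$ give $\J[\G_{\tilde g}]\le\int\tau(|\theta|)|\dot{\tilde g}|\dd s$. The last term of \eqref{eq:competitor} costs at most $h\int|\phi|\dd\nu_T^\tau$; here we treat each atom separately and use $\tau(m)\le am$ for the rest. From $\J[\F]\le\J[\tilde\F]$ we obtain
\[
0\le\int_0^\ell\tau(|\theta|)\frac{|\dot g+h\dot\phi|-1}{h}\dd s+\int|\phi|\dd\nu_T^\tau.
\]
Letting $h\to0$ for $\phi$ and $-\phi$ yields $|\int p\cdot\dot\phi\dd s|\le\int|\phi|\dd\nu_T^\tau$, which is the first claim. The second follows because $\dot g=p/|p|$ and the map $z\mapsto z/|z|$ is $\tau(r)^{-1}$-Lipschitz on $\{|z|\ge\tau(r)\}$.
\end{proof}

\subsection{Finite friction outside the network}\label{sub:afin}

\begin{proof}[Proof of Theorem~\ref{thm:curv}(a)]
For every arc $T\subset M_r$ we have $\nu_T^\tau\le a|\nu_T|$ and $|\nu_T|([0,\ell])\le2$. Proposition~\ref{prop:force} gives the first bound.

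Now let $r\in(t/2,t)$ with $k(r)\le2/t$. The interior of an edge of $M_r$ is relatively open in $M_r$. Hence a path that enters or leaves an edge at an interior point enters or leaves the whole component there. By Propositions~\ref{prop:detour}(b) and~\ref{prop:finite},
\begin{equation}\label{eq:six}
\sum_{T\text{ edge of }M_r}|\nu_T|\bigl((0,\Ha(T))\bigr)\le2\beta(r)\le6.
\end{equation}
The total curvatures thus add up to at most $6a/\tau(r)$, and $\tau(r)\ge\tau(t)/2$ by concavity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
Here $t_{\bar b}=\bar m$ and $\tau(\bar m)=\bar a\bar m$. The first claim follows from Theorems~\ref{thm:forest} and~\ref{thm:curv}(a) with $t=\bar m$. The resulting forest $M_r$ has length at most $L=2\min\U/(\bar a\bar m)$, because $\tau(r)\Ha(M_r)\le\J[\F]$.

Let $\kappa=12/\bar m$ and $N\in\mathbb N$. With at most $2N$ cuts we divide the edges into arcs of length at most $L/N$ and total curvature at most $\kappa/N$. On each edge let $\tilde g$ interpolate $g$ affinely between the cuts and end points. Then $|\dot{\tilde g}|\le1$ and $|\tilde g-g|\le L\kappa/N^2$. Let $\tilde\Sigma$ be the union of the sets $\tilde g(g^{-1}(\Sigma))$, so that $\Ha(\tilde\Sigma)\le\Ha(\Sigma)$.

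We perform the modification \eqref{eq:competitor} on all edges. The friction cost of $\G_{\tilde g}$ with respect to $\tilde\Sigma$ is at most that of $\G_g$ with respect to $\Sigma$. By Theorem~\ref{thm:LSW}(b) and \eqref{eq:six},
\[
\U[\tilde\Sigma,\bar b]\le\min\U+\frac{6\bar aL\kappa}{N^2}=\Bigl(1+\frac{144}{(\bar mN)^2}\Bigr)\min\U.
\]
For $N=\lceil12/(\bar m\sqrt\delta)\rceil$ the number of segments is at most $2N+16/\bar m\le42/(\bar m\sqrt\delta)$.
\end{proof}

The next example uses a calibration in the spirit of \cite{MM16}.

\begin{examp}[Convex arcs are optimal streets]\label{ex:convex}
Let $\tau(m)=\min(m,\bar m)$ with $\bar m\le1/2$, so that $\bar a=1$, $\bar b=0$ and $\bar c=\bar m$. Let $g:[0,\ell]\to\R^2$ satisfy $\dot g=(\cos\vartheta,\sin\vartheta)$ for an arbitrary non-decreasing $\vartheta$ with values in $[0,1]$. On $[0,\ell)$ put $\omega=\bar m\dot g(0+)\delta_0+\bar mD\dot g$. As source we take $g_\#|\omega|$, which has mass at most $2\bar m$. As sink we take a Dirac mass at $g(\ell)$. The street $\Sigma=g([0,\ell])$ has cost $\bar m\ell$, and we claim that it is optimal.

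For every Borel function $0\le f\le1$ we have
\begin{equation}\label{eq:calib}
\Bigl|\int f\dd\omega\Bigr|\le\tau\Bigl(\int f\dd|\omega|\Bigr).
\end{equation}
Only the bound by $\bar m$ needs proof. For a unit vector $z$, the number $z\cdot\int f\dd\omega/\bar m$ is at most $(z\cdot\dot g(0+))^+$ plus the positive variation of $z\cdot\dot g$. If $z\cdot\dot g(0+)\ge0$, then $z\cdot\dot g$ does not increase again after decreasing, and this sum is its supremum. Otherwise the sum is at most the variation of $\vartheta$. In both cases it is at most $1$.

Let $\F$ be an acyclic competitor. For a path starting at $g(s)$ let $\psi(\gamma)=\frac{\mathrm d\omega}{\mathrm d|\omega|}(s)$. Since $\omega([0,s])=\bar m\dot g(s)$ almost everywhere, \eqref{eq:calib} gives
\[
\bar m\ell=\int(g(\ell)-g(s))\cdot\mathrm d\omega(s)=\int\!\!\int_\gamma\psi(\gamma)\cdot v\dd\Ha\dd\eta\le\int_R\Bigl|\int_{\{\gamma\ni x\}}\psi\dd\eta\Bigr|\dd\Ha(x)+|\F^\perp|(\C)\le\J[\F].
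\]
This proves the claim. An optimal street can thus have a dense set of corners, or a curvature of Cantor type.

Next place $\lfloor1/(2\bar m)\rfloor$ copies, each a circular arc of total curvature $1$, in balls $B_\rho(z_i)$ such that the $B_{2\rho}(z_i)$ are disjoint. Consider the radial $1$-Lipschitz map that fixes $B_\rho(z_i)$ and collapses the complement of $B_{2\rho}(z_i)$ to $z_i$. It turns any competitor into a competitor for the $i$-th copy, whose cost is at most the cost spent in $B_{2\rho}(z_i)$. Hence the union of the arcs is optimal, and its total curvature is $\lfloor1/(2\bar m)\rfloor$.
\end{examp}

\subsection{Infinite friction outside the network}\label{sub:ainf}

For $a=\infty$ we show that mass reaches $T$ through countably many tributaries, and we have to sum $\tau$ over their masses. To this end we attach a length scale to each tributary and compare those of equal scale with a single competitor. We use the following estimate \cite[Thm.\,3.1]{Xia03}. If $\alpha>1-1/n$ and $\tau(m)\le Cm^\alpha$ for $m\le1$, then any two measures of equal mass $\Theta\le2$ in a ball of radius $\rho$ are connected by a flux of cost at most $C'\rho\Theta^\alpha$, where $C'=C'(C,\alpha,n)$.

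\begin{proof}[Proof of Theorem~\ref{thm:curvinf}]
Let $T\subset M_r$ be an arc. Below, $C$ denotes constants that depend only on $n$, on the constants in the hypotheses, and on $\C$ and $\Ha(T)$.

\underline{Tributaries:} Choose $r\ge r_j\searrow0$ with $k(r_j)<\infty$. Each $M_{r_j}\setminus T$ has finitely many components, and these are arcwise connected. Call two points of $R\setminus T$ equivalent if they lie in the same component of $M_{r_j}\setminus T$ for some $j$. The countably many equivalence classes are Borel sets, which we call tributaries.

After discarding a null set, all paths have the following properties.
\begin{itemize}
\item $\gamma\cap T$ is connected.
\item The end points of $\gamma$ are not on $T$, since $q>1$ implies $\mu_\pm(T)=0$.
\item $\Ha(\gamma\setminus R)=0$, since $a=\infty$ implies $\F^\perp=0$.
\item The subarc between any two points of $\gamma\cap R$ lies in some $M_{r_j}$. This follows by applying Corollary~\ref{cor:sat} to each $M_{r_j}$.
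\end{itemize}
We call the closures of the one or two components of $\gamma\setminus T$ the \emph{pieces} of $\gamma$. By the last two properties each piece meets exactly one tributary, and lies in it up to an $\Ha$-null set. Let $\eta_Q$ be the measure induced by $\eta$ on the pieces that belong to the tributary $Q$. Then $\F\mres Q=\int\F_\gamma\dd\eta_Q$. Each piece contains the initial or the final point of its path, so for every Borel set $E$
\begin{equation}\label{eq:ends}
\sum_Q\eta_Q(\{\gamma\mid\gamma\subset E\})\le\mu_+(E)+\mu_-(E).
\end{equation}

All pieces of $Q$ that touch $T$ do so in the same point $x_Q$. Indeed, suppose two of them touch $T$ in $x\ne x'$. Follow each from $T$ to a point of $Q$, and join these two points by an arc in some $M_{r_j}\setminus T$. This gives a continuum in some $M_{r_i}$ that meets $T$ exactly in $\{x,x'\}$. Together with $T$ it contains a loop, contrary to Proposition~\ref{prop:detour}(a).

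Let $w_Q$ be the $\eta_Q$-mass of the pieces touching $T$. From now on we only consider tributaries with $w_Q>0$. We have $g_\#|\nu_T|\le\sum_Qw_Q\delta_{x_Q}$. By Proposition~\ref{prop:force} and subadditivity it suffices to prove $\sum_Q\tau(w_Q)<\infty$.

\underline{Scale of a tributary:} For $\rho\in2^{\mathbb Z}$ consider the condition
\begin{equation}\label{eq:scale}
\eta_Q(\{\gamma\mid\gamma\cap B_\rho(x_Q)\ne\emptyset\})\le2\eta_Q(\{\gamma\mid\gamma\subset B_{2\rho}(x_Q)\}).
\end{equation}
It holds for $\rho\ge\operatorname{diam}\C$. It fails for small $\rho$, because the left-hand side is at least $w_Q$ and the right-hand side tends to $0$. Let $\rho_Q$ be the least $\rho$ for which it holds.

As \eqref{eq:scale} fails for $\rho_Q/8$, there is a measure $\eta'\le\eta_Q$ of mass $w_Q/2$ on pieces that meet $B_{\rho_Q/8}(x_Q)$ and leave $B_{\rho_Q/4}(x_Q)$. These pieces have length at least $\rho_Q/8$ in the latter ball. On $Q$ the function $m'(x)=\eta'(\{\gamma\mid x\in\gamma\})$ satisfies $m'\le\min(m,w_Q)$. By concavity, $\tau(m)\ge m'\tau(w_Q)/w_Q$. Therefore
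\begin{equation}\label{eq:lower}
\int_{Q\cap B_{\rho_Q/4}(x_Q)}\tau(m)\dd\Ha\ge\frac{\tau(w_Q)}{w_Q}\cdot\frac{w_Q}{2}\cdot\frac{\rho_Q}{8}=\frac{\rho_Q\,\tau(w_Q)}{16}.
\end{equation}

\underline{Comparison:} Fix $\rho\in2^{\mathbb Z}$ and $z\in\R^n$. Let $\mathcal Q$ be the family of tributaries with $\rho_Q=\rho$ and $x_Q\in B_{\rho/4}(z)$. The ball $U=B_{\rho/2}(z)$ satisfies $B_{\rho/4}(x_Q)\subset U\subset B_\rho(x_Q)$ for all $Q\in\mathcal Q$. Let $\Theta\le2$ be the total mass of the pieces of these tributaries that meet $U$. By \eqref{eq:scale} and \eqref{eq:ends},
\[
\Theta\le2(\mu_++\mu_-)(B_{3\rho}(z))\le C\rho^q.
\]
For each such piece let $\hat\gamma$ be its part between the first and the last visit to $U$, and put $\G=\sum_{Q\in\mathcal Q}\int\F_{\hat\gamma}\dd\eta_Q$. Then $\G=f\F$ with $0\le f\le1$, and $f=1$ on $Q\cap U$ for $Q\in\mathcal Q$. Its divergence is the difference of two measures of mass $\Theta$ on $U$. Hence there is a flux $\G'$ with the same divergence and $\J[\G']\le C\rho^{1+q\alpha}$. By optimality,
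\[
\J[\F]\le\J[\F-\G]+\J[\G']\le\J[\F]-\sum_{Q\in\mathcal Q}\int_{Q\cap U}\tau(m)\dd\Ha+C\rho^{1+q\alpha}.
\]
With \eqref{eq:lower} this gives $\sum_{Q\in\mathcal Q}\tau(w_Q)\le C\rho^{q\alpha}$.

Finally, all scales satisfy $\rho\le2\operatorname{diam}\C$, and for such $\rho$ the arc $T$ is covered by $C/\rho$ balls of radius $\rho/4$. Since $q\alpha>1$,
\[
\sum_Q\tau(w_Q)\le C\sum_{\rho\in2^{\mathbb Z},\ \rho\le2\operatorname{diam}\C}\rho^{q\alpha-1}<\infty.\qedhere
\]
\end{proof}

We end the section with the counterexample. For $\tau(m)=m^\alpha$ the failure of regularity for general measures was already observed in \cite{MS10}. The following construction works for every $\tau$ with $a=\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:curv}(b)]
Since $a=\infty$, the quotient $\tau(m)/m$ is strictly decreasing, so $\tau$ is strictly subadditive. Moreover, we can choose $w_0=1/2$ and $w_j>0$ with
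\[
\sum_{j\ge1}w_j=\frac12,\qquad\sum_{j\ge1}\tau(w_j)=\infty,\qquad4\tau(1)w_j<\tau(w_j)\quad\text{for }j\ge1,
\]
by splitting each of the masses $1/4,1/8,\dots$ into sufficiently many equal parts. Put $\sigma_j=w_0+\dots+w_j$. In a fixed plane let $e_0$ be a unit vector, and let $e_j$ arise from $e_{j-1}$ by a counterclockwise rotation through the angle $\tau(w_j)/(2\tau(1))$. Since $\tau'(1/2)\le2\tau(1)$,
\begin{equation}\label{eq:angle}
|\tau(\sigma_j)e_j-\tau(\sigma_{j-1})e_{j-1}|\le\tfrac12\tau(w_j)+2\tau(1)w_j<\tau(w_j).
\end{equation}
Let $x_0=0$ and $x_{j+1}=x_j+\ell_je_j$ with $\ell_0=1$ and $0<\ell_j\le\ell_{j-1}/10$. The resulting polygon is injective. Put
\[
\mathcal P_j=\sum_{i\le j}\sigma_i\F_{[x_i,x_{i+1}]},\qquad\text{so that}\qquad\Div\mathcal P_j=\sum_{i\le j}w_i\delta_{x_i}-\sigma_j\delta_{x_{j+1}}.
\]

\underline{Choice of the lengths:} We choose $\ell_j$ inductively such that $\mathcal P_j$ is the only optimal flux for its divergence. By Proposition~\ref{prop:K} and Corollary~\ref{cor:rigid} it suffices to show that it is the only rigid one. For a rigid optimal flux, Proposition~\ref{prop:detour} shows that each source reaches the sink along a single arc and that these arcs form a tree. With the sources, the sink and the branch points as vertices, its edges have constant mass and are straight by optimality. This settles $j=0$.

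Let $j\ge1$, and suppose that for a sequence $\ell_j\to0$ there are such optimal trees different from $\mathcal P_j$. Along a subsequence they have the same combinatorial type and their vertices converge. The limit flux has the divergence of $\mathcal P_{j-1}$, and the costs of the limit edges add up to at most $\lim\J[\mathcal P_j]=\J[\mathcal P_{j-1}]$. So the limit flux is $\mathcal P_{j-1}$. By strict subadditivity no two limit edges overlap in positive length. Each nondegenerate limit edge is therefore a part of $\mathcal P_{j-1}$, with the same mass and orientation.

The route of the source $x_j$ converges to a closed path that only moves forward along $\mathcal P_{j-1}$, hence to a point. Take an edge whose limit is a nondegenerate part of $[x_{j-1},x_j]$. It has mass $\sigma_{j-1}$ and is not on the route of $x_j$, so it carries all other sources. Its initial vertex $z$ satisfies $(x_j-z)/|x_j-z|\to e_{j-1}$. From $z$ these sources travel together to the point $y$ where the source $x_j$ joins them. By optimality $y$ minimizes the convex function
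\[
y\mapsto\tau(\sigma_{j-1})|y-z|+\tau(w_j)|y-x_j|+\tau(\sigma_j)|y-x_{j+1}|.
\]
By \eqref{eq:angle}, its only minimizer is $x_j$ once $\ell_j$ is small. The tree then consists of $\sigma_j\F_{[x_j,x_{j+1}]}$ and an optimal flux for the divergence of $\mathcal P_{j-1}$. So it equals $\mathcal P_j$, a contradiction.

\underline{Limit:} Let $\mathcal P=\lim_j\mathcal P_j$ and $x_\infty=\lim_jx_j$. If $\Div\G=\Div\mathcal P$, then $\J[\mathcal P_j]\le\J[\G]+\J[\mathcal P-\mathcal P_j]$, and the last term tends to $0$. Hence $\mathcal P$ is optimal. By Theorem~\ref{thm:LSW}(c) its support $S$, with friction $\tau'(m)\le\tau'(1/2)$, is an optimal network. We have $|(x_\infty-x_j)/\ell_j-e_j|\le1/9$. The vectors $e_j$ wind around the circle infinitely often, in steps that tend to $0$. So $S$ has no tangent at $x_\infty$.
\end{proof}

\section{The optimal flux as a function of the optimal network}\label{sec:unique}

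It remains to prove Theorem~\ref{thm:unique}. Until its proof we assume (i), so that $a<\infty$ and $\mu_\pm$ are absolutely continuous. We fix an optimal network $(S,b)$ and write $\K=\K(S,b)$. In Section~\ref{sub:var} we show that all elements of $\K$ exert the same forces. In Section~\ref{sub:chain} we deduce that the paths of two extreme points cannot combine to a loop, which reduces the claim to the uniqueness theorem for the Euclidean Beckmann problem.

\subsection{First variation of the geometry}\label{sub:var}

For $\F\in\K$ with direction $v$ and for $\phi\in C_c^1(\R^n;\R^n)$ put
\[
\Lambda_\phi(\F)=\int b\,v\cdot(D\phi\,v)\dd|\F|.
\]
The urban metric satisfies $d(x,y)\le a|x-y|$, so it is a continuous pseudometric. By Kantorovich--Rubinstein duality there is a function $u$ on $\C$ with $u(y)-u(x)\le d(x,y)$ and $\int u\dd(\mu_--\mu_+)=W_d(\mu_+,\mu_-)$. It is $a$-Lipschitz. For $\F\in\K$ we have $W_d(\mu_+,\mu_-)=\int\!\int_\gamma b\dd\Ha\dd\eta$. Hence almost every path satisfies
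\begin{equation}\label{eq:calibrated}
u(\gamma(s_2))-u(\gamma(s_1))=\int_{\gamma([s_1,s_2])}b\dd\Ha\qquad\text{for all }s_1\le s_2.
\end{equation}

\begin{prop}[Equality of forces]\label{prop:stress}
For each $\phi$ the function $\Lambda_\phi$ is constant on $\K$.
\end{prop}

\begin{proof}
Let $\F\in\K$. Parameterize a path by arc length on $[0,\ell]$, and let $x$ and $y$ be its end points. By absolute continuity, for almost every path both are points of differentiability of $u$ and lie outside the Lebesgue null set $R$. For $\lambda<a$ the set $S_\lambda$ lies in the compact set $M_{t_\lambda}\subset R$ up to an $\Ha$-null set. Hence $b>\lambda$ $\Ha$-almost everywhere near $x$ and $y$. By \eqref{eq:calibrated},
\[
\nabla u(x)\cdot(\gamma(s)-x)=as+o(s)\qquad\text{as }s\to0.
\]
Since $|\nabla u|\le a$ and $|\gamma(s)-x|\le s$, it follows that $e=\nabla u(x)/a$ is a unit vector and $\gamma(s)=x+se+o(s)$. In the same way $\gamma(\ell-s)=y-se'+o(s)$ with the unit vector $e'=\nabla u(y)/a$.

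For small $h>0$ let $\Phi_h=\mathrm{id}+h\phi$, and let $d_h$ be the urban metric of the network $(\Phi_h(S),b\circ\Phi_h^{-1})$. Fix $N\ge0$. We go straight from $x$ to $\Phi_h(\gamma(Nh))$, follow $\Phi_h\circ\gamma$ up to the parameter $\ell-Nh$, and then go straight to $y$. This gives
\[
d_h(x,y)\le\int_\gamma b\dd\Ha+h\int_\gamma b\,v\cdot(D\phi\,v)\dd\Ha+ah\bigl(|Ne+\phi(x)|+|Ne'-\phi(y)|-2N\bigr)+o(h).
\]
Letting first $h\to0$ and then $N\to\infty$, we obtain
\[
\limsup_{h\searrow0}\frac1h\Bigl(d_h(x,y)-\int_\gamma b\dd\Ha\Bigr)\le\int_\gamma b\,v\cdot(D\phi\,v)\dd\Ha+\nabla u(x)\cdot\phi(x)-\nabla u(y)\cdot\phi(y).
\]
The route with $N=0$ shows that the difference quotients are bounded above by the $\eta$-integrable function $\|D\phi\|_\infty\int_\gamma b\dd\Ha+2a\|\phi\|_\infty$. Moreover $W_{d_h}(\mu_+,\mu_-)\le\int d_h(x,y)\dd\eta$, because the common part of $\mu_+$ and $\mu_-$ can stay in place.

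Let $e_S$ be the unit tangent of $S$. By the area formula the maintenance cost of the deformed network is $\int_S\varepsilon(b)|D\Phi_he_S|\dd\Ha$. The optimality of $(S,b)$ and Fatou's lemma now yield
\[
0\le\Lambda_\phi(\F)+\int\nabla u\cdot\phi\dd(\mu_+-\mu_-)+\int_S\varepsilon(b)\,e_S\cdot(D\phi\,e_S)\dd\Ha.
\]
Replacing $\phi$ by $-\phi$ gives equality. The last two terms do not depend on $\F$.
\end{proof}

We will combine this with the following constancy lemma.

\begin{lem}[Constancy on loops]\label{lem:const}
Let $c:\R/\ell\mathbb Z\to\R^n$ be a unit speed loop and $\zeta$ a bounded measurable function. If $\int\zeta\,(\varphi\circ c)'\dd s=0$ for all $\varphi\in C_c^1(\R^n)$, then $\zeta$ is almost everywhere constant.
\end{lem}

\begin{proof}
Let $s_1\ne s_2$ be Lebesgue points of $\zeta$ and $\dot c$. Let $\psi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $\psi_i(x)=\psi((x-c(s_i))\cdot\dot c(s_i)/\rho)$. For small $\rho$ define a function on the loop as $\psi_1$ for $|s-s_1|\le3\rho$, as $1-\psi_2$ for $|s-s_2|\le3\rho$, and as the matching constant $1$ or $0$ on the two remaining arcs. As $c$ is a homeomorphism onto its image, this function is locally the restriction of a smooth function. By a partition of unity it is the restriction of some $\varphi\in C_c^1(\R^n)$. Letting $\rho\to0$ in the hypothesis gives $\zeta(s_1)=\zeta(s_2)$.
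\end{proof}

\subsection{Alternating chains of paths}\label{sub:chain}

Let $\F_1,\F_2$ be extreme points of $\K$ with path measures $\eta_1,\eta_2$. We may assume $\mu_+\ne\mu_-$. The two measures have the same distribution of initial points and the same distribution of final points. We glue them alternately along these, a construction similar to the one in \cite{Bei15}.

Precisely, disintegration and Kolmogorov's extension theorem give a finite measure $P$ on sequences $\omega=(\gamma_j)_{j\in\mathbb Z}$ of arcs with the following properties. The path $\gamma_j$ has distribution $\eta_1$ for even $j$ and $\eta_2$ for odd $j$. Almost surely
\[
\gamma_{2j}(1)=\gamma_{2j+1}(1)\qquad\text{and}\qquad\gamma_{2j+1}(0)=\gamma_{2j+2}(0).
\]
Finally, $P$ is invariant under the shift $\sigma:(\gamma_j)\mapsto(\gamma_{j+2})$. Up to normalization, $P$ is the law of the Markov chain that draws each path conditionally on the end point it shares with its predecessor.

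\begin{prop}[Chains contain no loops]\label{prop:chain}
For $P$-almost every $\omega$ and all $N$, the set $T_N(\omega)=\bigcup_{|j|\le N}\gamma_j$ is a connected finite forest.
\end{prop}

\begin{proof}
The set is a connected finite union of arcs, so we only have to exclude loops. Let $\bar\F=(\F_1+\F_2)/2\in\K$ have direction $v$. All three fluxes have the same friction cost. Hence on $\{b>0\}$ we have $2|\bar\F|=|\F_1|+|\F_2|$, and both $\F_i$ have direction $v$ there.

Suppose that $T_N(\omega)$ contains a loop for all $\omega$ in a set $A_0$ of positive measure. The pairs $(\omega,c)$ in which $c$ is an injective Lipschitz map from the circle into $T_N(\omega)$ form a Borel set. By the Jankov--von Neumann theorem \cite[Thm.\,18.1]{Kec95} we can select such a loop $c_\omega$ in a $P$-measurable way.

For measurable $A\subset A_0$ the measure $\G_A=\int_A\F_{c_\omega}\dd P$ is divergence-free, and
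\[
\int_A\Ha\mres c_\omega\dd P\le(N+1)(|\F_1|+|\F_2|).
\]
For almost every $\omega$ the unit tangent of $c_\omega$ is $\pm v$ $\Ha$-almost everywhere on $\{b>0\}$. Thus $\G_A=f\bar\F$ on $\{b>0\}$ with bounded $f$. For small $h$ the friction costs of $\bar\F\pm h\G_A$ have mean $W_d(\mu_+,\mu_-)$, so both fluxes lie in $\K$. On $\{b>0\}$ they still have direction $v$. Proposition~\ref{prop:stress} gives
\[
0=\frac{\Lambda_\phi(\bar\F+h\G_A)-\Lambda_\phi(\bar\F)}h=\int_A\int(bv)(c_\omega)\cdot(\phi\circ c_\omega)'\dd s\dd P(\omega).
\]

We vary $A$ and let $\phi$ run through a countable $C^1$-dense set. It follows that for almost every $\omega\in A_0$ the inner integral vanishes for all $\phi$. By Lemma~\ref{lem:const}, applied to each component, $bv$ equals a constant vector almost everywhere on $c_\omega$. If this vector is nonzero, the tangent of the loop is almost everywhere parallel to it. The loop then lies in a line, which is impossible. If the vector is zero, almost all of the loop lies in $S_0$. The whole loop then lies in the closed set $M_{t_0}$ of $\F_1$, contrary to Theorem~\ref{thm:forest}.
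\end{proof}

For the last step we recall the Euclidean uniqueness theorem \cite{Amb03,FM02}, \cite[Ch.\,4]{San15}: If $\nu_+,\nu_-$ are absolutely continuous measures of equal mass on $\C$, then exactly one flux with divergence $\nu_+-\nu_-$ has least total variation.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\underline{Case (i):} By Corollary~\ref{cor:rigid} it suffices to show $\F_1=\F_2$. By construction,
\[
\F_1-\F_2=\int(\F_{\gamma_0}-\F_{\gamma_1})\dd P.
\]
For each of the two fluxes, $R$ is an increasing union of countably many finite forests $M_{r_j}$. Let $Z=\{z_1,z_2,\dots\}$ be a countable set that is dense in every edge of all these forests. Let $\Omega_0$ be the shift-invariant set of chains in which no $\gamma_j$ meets $Z$. We show that the integral vanishes both on $\Omega_0$ and on its complement.

For $\omega\notin\Omega_0$ let $z(\omega)$ be the point of $Z$ of least index that lies on the chain, so that $z(\sigma\omega)=z(\omega)$. By Proposition~\ref{prop:chain}, for large $N$ there is a unique arc (or constant path) $\pi_\omega$ in $T_N(\omega)$ from $z(\omega)$ to $\gamma_0(0)$, and it does not depend on $N$. In a finite tree the flux of a concatenation of arcs depends only on its end points. In particular $\F_{\pi_\omega}$ is a finite signed sum of fluxes of subarcs of the $\gamma_j$, and it depends measurably on $\omega$.

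Fix a continuous vector field $\varphi$. Put $Y(\omega)=\langle\varphi,\F_{\pi_\omega}\rangle$ outside $\Omega_0$ and $Y=0$ on $\Omega_0$. Following $\gamma_0$ forward and $\gamma_1$ backward leads from $\gamma_0(0)$ to $\gamma_2(0)$, so
\[
Y\circ\sigma-Y=\langle\varphi,\F_{\gamma_0}-\F_{\gamma_1}\rangle\qquad\text{outside }\Omega_0.
\]
The right-hand side is integrable, although $Y$ need not be. The truncations $Y_L$ of $Y$ at $\pm L$ satisfy $\int(Y_L\circ\sigma-Y_L)\dd P=0$ and $|Y_L\circ\sigma-Y_L|\le|Y\circ\sigma-Y|$. By dominated convergence the integral over the complement of $\Omega_0$ vanishes.

Now consider $\Omega_0$. By Proposition~\ref{prop:detour}(b), almost every path that avoids $Z$ meets each component of each $M_{r_j}$ of its own flux in at most one point. By Theorem~\ref{thm:forest}(a), $b=a$ almost everywhere on such a path. Then \eqref{eq:calibrated} reads $\Ha(\gamma)=(u(\gamma(1))-u(\gamma(0)))/a$. Under $P\mres\Omega_0$ the paths $\gamma_0$ and $\gamma_1$ have the same distribution $\nu_-$ of final points. By shift invariance they also have the same distribution $\nu_+$ of initial points. Both measures are absolutely continuous. The two fluxes
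\[
\int_{\Omega_0}\F_{\gamma_0}\dd P\qquad\text{and}\qquad\int_{\Omega_0}\F_{\gamma_1}\dd P
\]
have divergence $\nu_+-\nu_-$ and total variation at most $\int(u/a)\dd(\nu_--\nu_+)$. Since $u/a$ is $1$-Lipschitz, both have least total variation. By the Euclidean uniqueness theorem they coincide. Hence $\F_1=\F_2$.

\underline{Case (ii):} Let $\tau$ be strictly concave on $[0,\delta]$ with $0<\delta\le1$. Let $\F_1$ be an extreme point and $\F_2$ any element of $\K(S,b)$. As $a=\infty$, we have $\F_i=\xi_i\Ha\mres S$ with $\xi_i$ tangent to $S$ and $|\xi_i|\le1$. By Proposition~\ref{prop:K}(a), both $|\xi_1|$ and $|\xi_2|$ maximize $\tau(m)-bm$ almost everywhere. Where they differ, $\tau$ is affine between them, so both are at least $\delta$. Thus $\F_2=f\F_1$ with $|f|\le1/\delta$, and rigidity gives $\F_2=\F_1$.

\underline{Correspondence:} By Proposition~\ref{prop:K}, every optimal flux belongs to some $\K(S,b)$. If $\tau$ is differentiable on $(0,\infty)$, the maximality in Proposition~\ref{prop:K}(a) together with $b\le a$ forces $b=\tau'(|\xi|)$ $\Ha$-almost everywhere. So the flux determines the network as well.
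\end{proof}

The differentiability of $\tau$ cannot simply be dropped from the last statement. By the final example of \cite{LSW22a}, a street whose mass sits at a kink of $\tau$ admits a whole interval of optimal friction coefficients.

\begin{thebibliography}{LSW22b}

\bibitem[AFP00]{AFP00} L. Ambrosio, N. Fusco, D. Pallara. \emph{Functions of bounded variation and free discontinuity problems}. Oxford University Press, 2000.

\bibitem[Amb03]{Amb03} L. Ambrosio. Lecture notes on optimal transport problems. In: \emph{Mathematical aspects of evolving interfaces}, Lecture Notes in Math. 1812, Springer, 2003.

\bibitem[BB05]{BB05} A. Brancolini, G. Buttazzo. Optimal networks for mass transportation problems. \emph{ESAIM Control Optim. Calc. Var.} 11 (2005), 88--101.

\bibitem[BCM09]{BCM09} M. Bernot, V. Caselles, J.-M. Morel. \emph{Optimal transportation networks}. Lecture Notes in Math. 1955, Springer, 2009.

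\bibitem[Bei15]{Bei15} M. Beiglb\"ock. Cyclical monotonicity and the ergodic theorem. \emph{Ergodic Theory Dynam. Systems} 35 (2015).

\bibitem[BPSS09]{BPSS09} G. Buttazzo, A. Pratelli, S. Solimini, E. Stepanov. \emph{Optimal urban networks via mass transportation}. Lecture Notes in Math. 1961, Springer, 2009.

\bibitem[BS03]{BS03} G. Buttazzo, E. Stepanov. Optimal transportation networks as free Dirichlet regions for the Monge--Kantorovich problem. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 2 (2003), 631--678.

\bibitem[BW16]{BW16} A. Brancolini, B. Wirth. Equivalent formulations for the branched transport and urban planning problems. \emph{J. Math. Pures Appl.} 106 (2016). arXiv:1509.06698.

\bibitem[BW18]{BW18} A. Brancolini, B. Wirth. General transport problems with branched minimizers as functionals of $1$-currents with prescribed boundary. \emph{Calc. Var. Partial Differential Equations} 57 (2018). arXiv:1705.00162.

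\bibitem[CMS22]{CMS22} G. Caldini, A. Marchese, S. Steinbr\"uchel. Generic uniqueness of optimal transportation networks. arXiv:2205.05023, 2022.

\bibitem[Fal86]{Fal86} K. J. Falconer. \emph{The geometry of fractal sets}. Cambridge University Press, 1986.

\bibitem[FM02]{FM02} M. Feldman, R. J. McCann. Uniqueness and transport density in Monge's mass transportation problem. \emph{Calc. Var. Partial Differential Equations} 15 (2002).

\bibitem[Kec95]{Kec95} A. S. Kechris. \emph{Classical descriptive set theory}. Springer, 1995.

\bibitem[LS13]{LS13} X. Y. Lu, D. Slep\v{c}ev. Properties of minimizers of average-distance problem via discrete approximation of measures. \emph{SIAM J. Math. Anal.} 45 (2013).

\bibitem[LSW22a]{LSW22a} J. Lohmann, B. Schmitzer, B. Wirth. Formulation of branched transport as geometry optimization. \emph{J. Math. Pures Appl.} 163 (2022). arXiv:2109.07820.

\bibitem[LSW22b]{LSW22b} J. Lohmann, B. Schmitzer, B. Wirth. Duality in branched transport and urban planning. arXiv:2205.12049, 2022.

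\bibitem[MM16]{MM16} A. Marchese, A. Massaccesi. An optimal irrigation network with infinitely many branching points. \emph{ESAIM Control Optim. Calc. Var.} 22 (2016). arXiv:1408.2406.

\bibitem[MS10]{MS10} J.-M. Morel, F. Santambrogio. The regularity of optimal irrigation patterns. \emph{Arch. Ration. Mech. Anal.} 195 (2010).

\bibitem[MSM03]{MSM03} F. Maddalena, S. Solimini, J.-M. Morel. A variational model of irrigation patterns. \emph{Interfaces Free Bound.} 5 (2003).

\bibitem[OKK25]{OKK25} L. O'Brien, F. Kobayashi, Y.-H. Kim. Structure of average distance minimizers in general dimensions. arXiv:2503.23256, 2025.

\bibitem[PS06]{PS06} E. Paolini, E. Stepanov. Optimal transportation networks as flat chains. \emph{Interfaces Free Bound.} 8 (2006), 393--436.

\bibitem[PS12]{PS12} E. Paolini, E. Stepanov. Decomposition of acyclic normal currents in a metric space. \emph{J. Funct. Anal.} 262 (2012).

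\bibitem[San15]{San15} F. Santambrogio. \emph{Optimal transport for applied mathematicians}. Birkh\"auser, 2015.

\bibitem[\v{S}il08]{Sil08} M. \v{S}ilhav\'y. Normal currents: structure, duality pairings and div--curl lemmas. \emph{Milan J. Math.} 76 (2008).

\bibitem[Smi94]{Smi94} S. K. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. \emph{St. Petersburg Math. J.} 5 (1994).

\bibitem[Xia03]{Xia03} Q. Xia. Optimal paths related to transport problems. \emph{Commun. Contemp. Math.} 5 (2003).

\bibitem[Xia04]{Xia04} Q. Xia. Interior regularity of optimal transport paths. \emph{Calc. Var. Partial Differential Equations} 20 (2004).

\bibitem[Xia11]{Xia11} Q. Xia. Boundary regularity of optimal transport paths. \emph{Adv. Calc. Var.} 4 (2011).

\bibitem[Zan68]{Zan68} W. I. Zangwill. Minimum concave cost flows in certain networks. \emph{Management Sci.} 14 (1968).

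\end{thebibliography}
\end{document}
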